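\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}

\title{Limit Laws for SGD\\without Design Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian approximations for constant-step least-squares SGD assume at least a
second design moment. We determine what happens without it, when the population
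risk can be infinite and the gradient need not have a mean. The condition
$t^2\Prob(\norm X>t)\to0$ is necessary and sufficient for small-step stability
and a Gaussian limit to hold across all ergodic designs with a given law of
$\norm X$. For independent scalar designs and Gaussian errors, we classify all
limits of the stationary error on the square-root scale. A limit exists exactly
when the design is in the domain of attraction of the normal law or has a
regularly varying tail of index $\alpha\in(1,2)$. The second case gives a new
family of laws, with an explicit density formula and tail index $\alpha-1$. We
extend convergence to dependent multivariate designs and find the critical tail
index for spherical designs. It equals one in dimension one and is
$2-(1+o(1))\sqrt{8/(\pi p)}$ in large dimension $p$. For every $\alpha<2$, an
independent planar design of index $\alpha$ makes SGD diverge at every step
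size.
\end{abstract}

\section{Introduction}
The usual account of stochastic gradient descent (SGD) has two parts. A mean
gradient pulls the iterate toward the optimum, and noise spreads it around that
point. Balancing the two gives a Gaussian law of width $\sqrt a$ at a small step
$a$. We ask what remains of this account when there is no mean gradient.

The algorithm is plain least-squares SGD,
\begin{equation}\label{eq:model}
Y_i=X_i\trans\beta^*+Z_i,\qquad
\beta_i=\beta_{i-1}+aX_i(Y_i-X_i\trans\beta_{i-1}).
\end{equation}
\citet{liwu} showed that its Gaussian limit needs no moment of the iterate.
Their design assumption is $\E\norm{X_0}^2<\infty$, which makes the population
Hessian finite. Beyond that assumption it is not even clear whether a small step
prevents divergence.

The scalar case has a complete answer. Take iid designs and independent
$N(0,\sigma^2)$ errors, and write $e_0^{(a)}$ for the stationary error. If
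$e_0^{(a)}/\sqrt a$ converges in law as $a\downarrow0$, the limit is
$\sigma(G+W)/\sqrt2$ with $G\sim N(0,1)$ independent of $W$. Either $W=0$, or
$W$ has density proportional to
\[
\bigl|\E(w-G)^{\alpha/2}\bigr|^{-2},\qquad 1<\alpha<2,
\]
where the power is the principal complex power. The second case occurs exactly
when $\Prob(|X_0|>t)$ varies regularly with index $-\alpha$. SGD therefore finds
$\beta^*$ at the usual scale $\sqrt a$, although every other parameter has
infinite risk. In two dimensions this success is fragile: changing the units of
one feature can leave no stable step at all.

\paragraph{Gaussian limits and their design assumptions.}
Small-step Gaussian limits go back to \citet{kushner1981} and
\citet{pflug1986}; see \citet{dieuleveut2020} and \citet{chen2022} for recent
stationary analyses. The closest work is \citet{liwu}. We use its conditional
covariance identity, and we follow its division of the stationary series into a
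finite window and a remote past. Its contraction estimate averages integrable
Gram matrices. Our estimates replace that step, and
Theorem~\ref{thm:weak} shows exactly how far its Gaussian conclusion extends for
independent errors.

\paragraph{Heavy tails and pathwise stability.}
Multiplicative noise produces power tails at a fixed step
\citep{kesten1973,gurbuzbalaban2021,hodgkinson2021}. Gradient noise of infinite
variance around a finite mean drift leads to stable limits
\citep{wang2021,blanchet2024,blanchet2026}; see also \citet{li2026tails} for tail
laws. Here the drift itself is undefined, and the non-Gaussian scalar limits are
not stable laws. We measure stability by the Lyapunov exponent, as do
\citet{nascimento2000} and \citet{chemnitz2024}. The reduction of that exponent
under rotation invariance is due to \citet{cohen1984}. Our planar example uses a
mechanism familiar from \citet{derrida1983} and \citet{genovese2017}, in which
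rare excursions of one coordinate feed a weakly coupled second coordinate.

\paragraph{Classification of self-normalized limits.}
For Student's statistic, \citet{gine1997} characterized the standard normal
limit, and \citet{chistyakov2004} proved the classification conjectured by
\citet{logan1973}. \citet{breiman1965} and \citet{mason2005} treat randomly
weighted means. Theorem~\ref{thm:class} is a counterpart for SGD. The variable
$W$ is a stick-breaking mean, and complex analysis has long been used for such
means \citep{cifarelli1990}. Our weights are signed and unbounded because an
update can overshoot, so the moment arguments available for convex weights do
not apply.

\paragraph{Route through the results.}
Theorem~\ref{thm:planar} shows that no design moment below two ensures
stability, even for independent data. Theorems~\ref{thm:weak} and~\ref{thm:iid}
give necessary and sufficient conditions for the Gaussian limit.
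Theorem~\ref{thm:class} classifies the scalar limits.
Theorems~\ref{thm:limit} and~\ref{thm:critical} treat infinite-variance designs
in every dimension and locate the critical tail index.
Section~\ref{sec:mechanism} explains the proofs, which are given in full in the
appendices.

\section{Model and assumptions}\label{sec:model}
Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic in $\R^p$. The errors
$Z_i$ are iid, centered, independent of the design, and have variance
$\sigma^2\in(0,\infty)$. Norms are Euclidean or operator norms. The letters
$G,G'$ denote independent standard Gaussian variables or vectors, independent of
everything else. Put
\[
e_i=\beta_i-\beta^*,\qquad H_i=X_iX_i\trans,\qquad
T_j=a\norm{X_{-j}}^2,\qquad T=T_0,
\]
so that $e_i=(I-aH_i)e_{i-1}+aX_iZ_i$ and $\norm{I-aH_{-j}}\le\max(1,T_j)$. The
following assumption holds throughout.

\begin{assumption}[Design]\label{ass:D}
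$\E\log(1+\norm{X_0})<\infty$, and no proper subspace of $\R^p$ contains $X_0$
almost surely.
\end{assumption}

Let $P_0=I$ and $P_j=(I-aH_0)\cdots(I-aH_{-j+1})$. By the theorem of
\citet{furstenberg1960}, almost surely,
\[
\gamma(a):=\lim_{j\to\infty}\frac1j\log\norm{P_j}
=\lim_{j\to\infty}\frac1j\E\log\norm{P_j}
=\inf_{j\ge1}\frac1j\E\log\norm{P_j}\in[-\infty,\infty).
\]
Call the step $a$ \emph{stable} if $\gamma(a)<0$. The recursion then has the
unique stationary solution \citep{brandt1986,bougerol1992}
\begin{equation}\label{eq:series}
e_0^{(a)}=a\sum_{j\ge0}P_jX_{-j}Z_{-j},\qquad\text{and we set}\qquad
\mu_a=\Law(e_0^{(a)}/\sqrt a).
\end{equation}
If $\gamma(a)>0$, then $I-P_n=a\sum_{j<n}P_jX_{-j}X_{-j}\trans$ forces
$\max_{j<n}\norm{P_jX_{-j}}$ to grow exponentially. With Gaussian errors, the
iterate then diverges in probability from every fixed starting point.

Telescoping $P_jP_j\trans$ gives the identity of \citet{liwu},
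\begin{equation}\label{eq:identity}
2a\sum_{j<n}P_jH_{-j}P_j\trans=I-P_nP_n\trans+\mathcal R_{a,n},\qquad
\mathcal R_{a,n}=a^2\sum_{j<n}P_jH_{-j}^2P_j\trans.
\end{equation}
It is algebraic and uses no moments. Write
$\mathcal R_a=\mathcal R_{a,\infty}$. For a stable step and Gaussian errors it
yields
\begin{equation}\label{eq:mixture}
\mu_a=\Law\bigl(\sigma(G+W_a)/\sqrt2\bigr),\qquad W_a=\mathcal R_a^{1/2}G'.
\end{equation}
By characteristic functions, $\mu_a$ converges weakly exactly when $W_a$ does.
The densities of $\mu_a$ then converge pointwise. Hence \emph{every limit of
$\mu_a$ below holds in total variation when the errors are Gaussian}.

For iid designs the iterate is a Markov chain. With Gaussian errors,
Lemma~\ref{lem:invariant} shows that any invariant law, rescaled by $\sqrt a$,
has the form \eqref{eq:mixture}. We denote it by $\mu_a$ without assuming
$\gamma(a)<0$.

\section{One rescaled feature, no stable step}\label{sec:example}
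Let $S_i$ be iid symmetric signs. Independently, let $\rho_i$ be iid with
$\Prob(\rho_i>t)=t^{-\alpha}$ for $t\ge1$. Consider
\begin{equation}\label{eq:planar}
X_i=\rho_i\,(1,\ \epsilon S_i)\trans,\qquad\epsilon>0.
\end{equation}
The parameter $\epsilon$ only sets the units of the second feature.

\begin{theorem}[Same data, different units]\label{thm:planar}
For every $\alpha\in(0,2)$ there is $\epsilon_0>0$ such that the
design~\eqref{eq:planar} with $\epsilon\le\epsilon_0$ satisfies
\[
\gamma(a)>0\qquad\text{for every }a>0.
\]
If $\alpha\in(1,2)$ and $\epsilon=1$, all sufficiently small steps are stable.
\end{theorem}

Under a finite second moment, poor conditioning can always be handled by
lowering the step. Here lowering the step slows contraction and expansion by the
same factor $a^{\alpha/2}$, and geometry decides which of them wins. The design
has all moments of order below $\alpha$. Thus no moment of order below two can
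guarantee a stable step.

\section{The exact range of the Gaussian limit}\label{sec:gaussian}
The example fixes the critical power at two. The next result gives the exact
condition on the law of $\norm{X_0}$.

\begin{theorem}[Necessary and sufficient tail condition]\label{thm:weak}
Let $F\ne\delta_0$ be a law on $[0,\infty)$ with $\int\log(1+t)F(dt)<\infty$.
The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $tF((t,\infty))\to0$ as $t\to\infty$.
\item For every design with $\norm{X_0}^2\sim F$, in any dimension, all
sufficiently small steps are stable.
\item For every such design, all sufficiently small steps are stable and
$\mu_a\Rightarrow N_p(0,\sigma^2I/2)$.
\end{enumerate}
If (i) fails, some regenerative design in $\R^2$ with $\norm{X_0}^2\sim F$ has
$\gamma(a_k)>0$ along a sequence $a_k\downarrow0$.
\end{theorem}

No mixing condition is involved. For example, a tail
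$\Prob(\norm{X_0}>t)\sim1/(t^2\log t)$ has infinite variance and gives the
Gaussian limit under arbitrary ergodic dependence.

Independence enlarges the Gaussian range to L\'evy's condition
\begin{equation}\label{eq:levy}
\frac{t^2\,\Prob(\norm{X_0}>t)}{\E[\norm{X_0}^2;\norm{X_0}\le t]}
\longrightarrow0\qquad(t\to\infty).
\end{equation}

\begin{theorem}[Gaussian domain for independent designs]\label{thm:iid}
Let the design be iid.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose the errors are Gaussian, an invariant law exists for all small
$a$, and $\mu_a\Rightarrow N_p(0,\sigma^2I/2)$. Then \eqref{eq:levy} holds.
\item Suppose \eqref{eq:levy} holds and the condition number of
$\E[H_0;\norm{X_0}\le t]$ stays bounded as $t\to\infty$. Then all small steps
are stable and $\mu_a\Rightarrow N_p(0,\sigma^2I/2)$.
\end{enumerate}
\end{theorem}

The conditioning hypothesis holds automatically for scalar designs and for
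elliptical designs. A radial tail $t^{-2}$ separates the two theorems. It gives
the Gaussian limit for independent spherical data, while a dependent design with
the same radial law can diverge at arbitrarily small steps.

\section{All scalar limit laws}\label{sec:class}
Say that the design has \emph{tail index} $\alpha$ if $\Prob(\norm{X_0}>t)$
varies regularly with index $-\alpha$. For $1<\alpha<2$, put
$m_\alpha(w)=\E(w-G)_+^{\alpha/2}$ and let $W^{[\alpha]}$ have density
\begin{equation}\label{eq:density}
f_\alpha(w)=\frac{C_\alpha}
{m_\alpha(w)^2+m_\alpha(-w)^2+2\cos(\pi\alpha/2)\,m_\alpha(w)m_\alpha(-w)},
\end{equation}
where $C_\alpha$ is the normalizing constant. The denominator is positive and
asymptotic to $|w|^\alpha$.

\begin{theorem}[Classification]\label{thm:class}
Let $p=1$, with an iid design and Gaussian errors. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
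\item An invariant law exists for all small $a$, and $\mu_a$ converges weakly to
a probability law as $a\downarrow0$.
\item Either \eqref{eq:levy} holds, or the design has a tail index
$\alpha\in(1,2)$.
\end{enumerate}
Under \eqref{eq:levy} the limit is $N(0,\sigma^2/2)$. Under tail index
$\alpha\in(1,2)$,
\begin{equation}\label{eq:newlaw}
\frac{e_0^{(a)}}{\sqrt a}\ \Longrightarrow\
\frac\sigma{\sqrt2}\bigl(G+W^{[\alpha]}\bigr),
\end{equation}
with independent summands. In both cases all small steps are stable, and
convergence holds in total variation.
\end{theorem}

Regular variation is a conclusion of the theorem: (i) imposes no regularity on
the design law. The limit \eqref{eq:newlaw} depends on that law only through
$\alpha$, so its quantiles give asymptotically exact intervals for known
$(\alpha,\sigma)$. Its tail is asymptotic to a multiple of $x^{1-\alpha}$, one
full power heavier than the data. In particular, it never has a mean.

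\section{Infinite-variance designs in every dimension}\label{sec:multi}
Suppose the design has tail index $\alpha\in(0,2)$, and set
\[
\kappa=\alpha/2,\qquad n_a=\lceil1/\Prob(T>1)\rceil.
\]
Divide the past into windows $\{j:(l-1)n_a\le j<ln_a\}$, $l\ge1$. Let
$\mathcal E_l^\delta$ be the ordered list of the vectors $\sqrt aX_{-j}$ in
window $l$ with $T_j>\delta$. It takes values in the disjoint union
$\bigsqcup_{k\ge0}(\R^p)^k$.

\begin{assumption}[Extremes]\label{ass:R}
For each $\delta\in(0,1]$, as $a\downarrow0$, the finite-dimensional laws of
$(\mathcal E_l^\delta)_{l\ge1}$ converge to those of an iid sequence, and the
lengths of $\mathcal E_1^\delta$ are uniformly integrable.
\end{assumption}

An iid design satisfies this assumption whenever $X_0/\norm{X_0}$, given
$\norm{X_0}>t$, converges in law; the limiting lists are Poisson. So does the
refresh design of \citet{liwu} with such a marginal, each point being repeated a
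geometric number of times. Cluster limits of this kind are standard for
heavy-tailed time series \citep{davis1995,basrak2018}.

Running the updates of window $l$ maps $e/\sqrt a$ affinely, say by
$u\mapsto A_l^{(a)}u+B_l^{(a)}$.

\begin{theorem}[Stationary limit with clustered extremes]\label{thm:limit}
Under Assumption~\ref{ass:R}, the sequence $(A_l^{(a)},B_l^{(a)})_{l\ge1}$
converges in law to an iid sequence $(A_l,B_l)_{l\ge1}$, and
$\Gamma=\lim_m m^{-1}\log\norm{A_1\cdots A_m}$ exists. If $\Gamma<0$, all small
steps are stable and
\begin{equation}\label{eq:limit}
e_0^{(a)}/\sqrt a\ \Longrightarrow\ \sum_{l\ge1}A_1\cdots A_{l-1}B_l.
\end{equation}
\end{theorem}

The stability question can be settled explicitly in two cases. For $\theta$
uniform on the unit sphere of $\R^p$, let $\varphi=\arccos|\theta_1|$ and define
\begin{equation}\label{eq:J}
J_p(\alpha)=\E\bigl[(\cos\varphi)^\kappa\cos\{\kappa(\pi-\varphi)\}\bigr].
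\end{equation}

\begin{theorem}[Critical tail index]\label{thm:critical}
Let the design have tail index $\alpha\in(0,2)$.
\begin{enumerate}[label=(\roman*)]
\item If $p=1$ and $\alpha>1$, all small steps are stable under arbitrary
ergodic dependence. If Assumption~\ref{ass:R} also holds, then $\Gamma<0$.
\item Let $\alpha<1$, and suppose that for large $t$ the law of $\norm{X_0}^2$
has a density bounded by $C\Prob(\norm{X_0}^2>t)/t$. Then $\gamma(a)>0$ for all
small $a$, in every dimension and under arbitrary ergodic dependence.
\item If $p\ge2$ and the design is iid and spherically symmetric, then
\begin{equation}\label{eq:spherical}
\frac{\gamma(a)}{\Prob(a\norm{X_0}^2>1)}\longrightarrow
\frac{\pi}{\sin\pi\kappa}\,J_p(\alpha).
\end{equation}
There is a unique $\alpha_p\in(1,2)$ with $J_p>0$ on $(0,\alpha_p)$ and $J_p<0$
on $(\alpha_p,2)$. For $\alpha>\alpha_p$ we have $\Gamma<0$. Moreover,
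\[
2-\alpha_p\sim\sqrt{8/(\pi p)}\qquad(p\to\infty).
\]
\end{enumerate}
\end{theorem}

For spherical Student-$t$ designs, $\alpha_p$ is the number of degrees of
freedom at which small steps change from divergent to stable. Every dimension
tolerates some infinite-variance designs, but the margin shrinks as $p^{-1/2}$.

\subsection{Initialization}
The window length is also the relaxation time. Take $n_a=\lceil1/a\rceil$ in
Theorem~\ref{thm:weak}, take $n_a=\lceil1/\E[T;T\le1]\rceil$ in
Theorem~\ref{thm:iid}(ii), and keep the above $n_a$ in Theorem~\ref{thm:limit}.

\begin{corollary}[Last iterate after initialization]\label{cor:start}
In each of these three convergence results, $e_n/\sqrt a$ has the same limit law
from any fixed starting point, provided $n/\{n_a\log(1/a)\}\to\infty$.
\end{corollary}

Suppose $\Gamma<0$ and $\Prob(\norm{X_0}>t)\sim Ct^{-\alpha}$. The step
$a=(n^{-1}\log^2n)^{2/\alpha}$ then gives
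$\norm{e_n}=O_P\{(n^{-1}\log^2n)^{1/\alpha}\}$. In the stable phase, heavy tails
make plain SGD converge faster than $n^{-1/2}$.

\section{Proof mechanism: windows, dilations and rigidity}\label{sec:mechanism}

\paragraph{Windows in place of a mean drift.}
An update with $T_j\le1$ cannot expand, and a larger one costs at most
$\log T_j$ in log norm. It therefore suffices to find contraction over a bounded
number of windows and to control $\sum\log^+T_j$. The maximal ergodic inequality
extends this to the whole past, uniformly in $a$ and without a mixing rate.

\paragraph{Dilations of the step.}
In one dimension, $W_a$ is invariant under $w\mapsto w+T(G-w)$. After a time
change, the law of $T$ converges along subsequences to a drift $b$ and a jump
measure $\nu$. Replacing $a$ by $sa$ dilates $(b,\nu)$ and leaves the limit law
$\Pi$ of $W_a$ unchanged. So one law is invariant for all these dilated
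dynamics.

\paragraph{Rigidity.}
The dilation parameter separates the frequency of a test function from the
frequency $u$ in the symbol $g_u(w)$ of the dynamics. It follows that $g_u\Pi$
has a one-sided spectrum. Because $T\ge0$, the function $\overline{g_u}$ has its
spectrum on the same side. The product $|g_u|^2\Pi$ is then both analytic and
real, which makes it a multiple of Lebesgue measure. This gives
\eqref{eq:density}. Comparing different $u$ forces $\nu$ to be a power law.

\paragraph{Transfer to a slow coordinate.}
In both planar constructions, large observations expand the first coordinate
for a short time. Part of the gain passes to the second coordinate, which
contracts too slowly to lose it.

\section{Discussion}
A finite population risk is not what makes least-squares SGD work. The Gaussian
limit holds under every form of ergodic dependence exactly when
$t^2\Prob(\norm{X_0}>t)\to0$. For tail indices between one and two, stability
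depends on the geometry of the design. When it holds, the scale $\sqrt a$
persists and the limit law changes.

The classification in Theorem~\ref{thm:class} is proved for independent scalar
designs with Gaussian errors. In higher dimension we prove convergence and
characterize the Gaussian case for well-conditioned designs, but we do not list
all possible limits. The critical cases $\alpha=\alpha_p$ and errors that depend
on the design also remain open.

\appendix

\section{Localization without integrable Gram matrices}\label{app:local}
For a window length $n_a\ge1$, put $L_a=\sum_{j<n_a}\log^+T_j$. Uniform
integrability of a family $V_a$ is meant as $a\downarrow0$, that is,
$\lim_{M\to\infty}\limsup_{a\downarrow0}\E(|V_a|-M)_+=0$.

\begin{lemma}[Step-uniform contraction in probability]\label{lem:local}
Suppose $(L_a)$ is uniformly integrable and, for some $c>0$,
\begin{equation}\label{eq:window}
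\lim_{m\to\infty}\limsup_{a\downarrow0}
\frac1m\E\bigl(\log\norm{P_{mn_a}}+3cm\bigr)_+=0.
\end{equation}
Then all small steps are stable, and
$K_a=\sup_{j\ge0}e^{cj/n_a}\norm{P_j}$ is $O_P(1)$ as $a\downarrow0$.
\end{lemma}
\begin{proof}
Cut the past into blocks of length $mn_a$. Let $Q_l$ be the product over block
$l$, let $\Lambda_l$ be the sum of $\log^+T_j$ over it, and put
$V_l=(\log\norm{Q_l}+3cm)_+$. Given $\eta\in(0,1)$, fix $m$ so that
$\E V_1\le\eta cm$ for all small $a$. Then
$mn_a\gamma(a)\le\E V_1-3cm<0$.

The maximal ergodic inequality for the stationary sequence $(V_l)$ gives
$\Prob(\sup_kk^{-1}\sum_{l\le k}V_l>cm)\le\eta$. Off this event,
$\norm{P_{kmn_a}}\le e^{-2cmk}$ for all $k\ge0$. For large $M$ and all small
$a$, uniform integrability also gives
\[
\sum_{k\ge0}\Prob(\Lambda_{k+1}>M+cmk)
\le\frac{\E(\Lambda_1-M+cm)_+}{cm}\le\eta.
\]
Hence, with probability at least $1-2\eta$, we have $\norm{P_j}\le e^{M-cmk}$
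whenever $kmn_a\le j<(k+1)mn_a$. On that event $K_a\le e^{M+cm}$.
\end{proof}

For a fixed $r\in(0,1]$, define
\[
d_a=\bigl(n_a\E[T^2;T\le1]\bigr)^r+n_a\E[T^{2r};T>1].
\]
Let $D_l$ be the sum of $T_j^2$ over $ln_a\le j<(l+1)n_a$. Subadditivity of
$x^r$ and Jensen's inequality give $\E D_l^r\le d_a$. Consequently, for every
integer $N\ge0$,
\begin{equation}\label{eq:tail}
\sum_{j\ge Nn_a}\norm{P_j}^2T_j^2\le K_a^2\sum_{l\ge N}e^{-2cl}D_l,\qquad
\E\Bigl(\sum_{l\ge N}e^{-2cl}D_l\Bigr)^r\le Ce^{-2crN}d_a.
\end{equation}

\begin{lemma}[Gaussian criterion]\label{lem:gauss}
Suppose $d_a\to0$ for $r=1/4$. Then $\E L_a\to0$. If \eqref{eq:window} also
holds, all small steps are stable and $\mu_a\Rightarrow N_p(0,\sigma^2I/2)$.
\end{lemma}
\begin{proof}
The first claim follows from $\log^+t\le2t^{1/2}\ind_{\{t>1\}}$.
Lemma~\ref{lem:local} and \eqref{eq:tail} then show that
$\Delta_a=\sum_j\norm{P_j}^2T_j^2\to0$ in probability. By \eqref{eq:identity},
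the weights $w_j=\sqrt aP_jX_{-j}$ satisfy
\[
\sum_jw_jw_j\trans=\tfrac12(I+\mathcal R_a),\qquad
\norm{\mathcal R_a}\le\Delta_a,\qquad
\sup_j\norm{w_j}^4\le K_a^2\Delta_a.
\]
Every sequence of steps tending to zero has a subsequence along which both
bounds vanish almost surely. Along it, apply Lindeberg's theorem to
$\sum_jw_jZ_{-j}$ conditionally on the design.
\end{proof}

\section{Proofs for the Gaussian range}\label{app:gaussian}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Clearly (iii) implies (ii).

\emph{(i) implies (iii).} Take $n_a=\lceil1/a\rceil$. The function
$\omega(x)=\sup_{t\ge x}tF((t,\infty))$ is bounded and tends to zero, and
$\Prob(T>s)\le a\,\omega(s/a)/s$. Integrating this bound gives
\[
\E[T^{1/2};T>1]\le2a\,\omega(1/a),\qquad
\E[T^2;T\le1]\le2a\int_0^1\omega(s/a)\,ds.
\]
Both are $o(a)$, so $d_a\to0$.

By ergodicity and Assumption~\ref{ass:D}, the vectors $X_0,X_{-1},\ldots$ span
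$\R^p$ almost surely. Hence there are $\ell$ and $M$ for which
\[
E=\Bigl\{\max_{j<\ell}\norm{X_{-j}}\le M,\quad
\sum_{j<\ell}H_{-j}\succeq I/M\Bigr\}
\]
has probability $q>0$. On $E$, expanding the product gives
$\norm{P_\ell}\le1-a/M+Ca^2\le e^{-a/(2M)}$ for small $a$. Let $N_n$ count the
shifts of $E$ that occur within the first $n$ past observations. Then
$N_n/n\to q$ almost surely, and at least $N_n/\ell$ of these shifts occupy
disjoint intervals. Therefore
\[
\log\norm{P_n}\le-\frac{aN_n}{2M\ell}+\sum_{j<n}\log^+T_j.
\]
Take $3c=q/(4M\ell)$. By bounded convergence and $\E L_a\to0$, the expectation
in \eqref{eq:window} tends to zero for each $m$. Lemma~\ref{lem:gauss} applies.

\emph{(ii) implies (i).} Suppose (i) fails. Choose $0<u\le U$ with
$F([u,U])>0$. There are $c_0>0$ and $U<t_1<t_2<\cdots\to\infty$ with
\[
q_k:=F([t_k,t_{k+1}))\ge c_0/t_k\qquad(k\ge1).
\]
Let $F_k$ and $F_*$ be $F$ conditioned on $[t_k,t_{k+1})$ and on $[u,U]$. For an
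integer $N_0$, choose integers $N_k\ge\max\{N_0,10\log(t_k/u)\}$, $k\ge1$.
Define $\delta$ and $q_0$ by the linear equations
\[
\delta=\sum_{k\ge0}\frac{q_k}{2N_k},\qquad q_0=F([0,t_1))-\delta.
\]
Then $0<\delta\le1/(2N_0)$. Take $N_0$ so large that $\delta<F([u,U])$ and
$3\delta U<c_0/2$. The identity $F=\delta F_*+\sum_{k\ge0}q_kF_k$ now defines a
probability law $F_0$.

Concatenate iid blocks, choosing type $k\ge0$ with probability
$q_k/(2N_k\delta)$. A block of type $k$ starts with one vector
$\sqrt{s_*/2}\,(1,-1)\trans$, where $s_*\sim F_*$. It continues with $2N_k$
copies of a single vector $\sqrt s\,(1,0)\trans$, where $s\sim F_k$. The mean
block length is $1/\delta$. The stationary version of this regenerative process
is ergodic, has $\norm{X_0}^2\sim F$, and satisfies Assumption~\ref{ass:D}.
Blocks of type $k$ have frequency $q_k/(2N_k)$ per observation.

Put $a=3/t_k$, with $k$ so large that $aU\le1$. The first update matrix of any
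block has diagonal entries at least $e^{-aU}$ and off-diagonal entries at least
$u/t_k$. The remaining updates of a block of type $k'$ multiply to
$\operatorname{diag}((1-as)^{2N_{k'}},1)$. All these matrices are entrywise
nonnegative. The norm of their product is thus at least the product of the
entries along any one path of coordinates.

Choose the path that uses coordinate one in blocks of type $k$ and coordinate
two in all others. Each block of type $k$ contributes a factor of at least
$2^{2N_k}$ and at most two changes of coordinate. Hence
\[
\gamma(a)\ge q_k\log2-\frac{q_k}{N_k}\log\frac{t_k}u-\delta aU
\ge\frac{c_0}{t_k}\Bigl(\log2-\frac1{10}-\frac12\Bigr)>0.\qedhere
\]
\end{proof}

\begin{lemma}[Invariant laws]\label{lem:invariant}
Let the design be iid and the errors Gaussian. If the chain has an invariant
probability law at step $a$, then $P_j\to0$ and $\mathcal R_a$ is finite almost
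surely, and the rescaled invariant law is \eqref{eq:mixture}.
\end{lemma}
\begin{proof}
Start at time $-n$ from the invariant law. Given the design and the starting
point, $e_0/\sqrt a$ is Gaussian with covariance $\sigma^2\Sigma_n$, where
$\Sigma_n=a\sum_{j<n}P_jH_{-j}P_j\trans$. Thus
\[
\Prob(\norm{e_0}\le M\sqrt a)\le
\E\min\{1,M/(\sigma\norm{\Sigma_n}^{1/2})\}.
\]
The left side does not depend on $n$. Letting $n\to\infty$ and then $M\to\infty$
shows that $\Sigma_\infty$ is finite almost surely. In particular,
$P_jX_{-j}\to0$.

Assumption~\ref{ass:D} and compactness give $\eta>0$ with
$\Prob(|v\trans X_0|>\eta)>\eta$ for all unit vectors $v$. Given
$X_0,\ldots,X_{-j+1}$, the event $\norm{P_jX_{-j}}\ge\eta\norm{P_j}$ therefore
has probability at least $\eta$. The conditional Borel--Cantelli lemma now
forces $P_j\to0$. So the contribution of the starting point vanishes in
probability, and \eqref{eq:identity} completes the proof.
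\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
(i) By Lemma~\ref{lem:invariant}, $W_a\Rightarrow0$. Hence
$x_a:=\E\min(1,\tr\mathcal R_a)\to0$. Removing the first factor from the series
gives
\begin{equation}\label{eq:Rrec}
\mathcal R_a=(I-aH_0)\mathcal R_a'(I-aH_0)+a^2H_0^2,
\end{equation}
where $\mathcal R_a'$ is a copy of $\mathcal R_a$ independent of $X_0$. If
$T>1$, then $\tr\mathcal R_a>1$. If $T\le1$, then
$\min(1,\tr\mathcal R_a)\ge(1-2T)\min(1,\tr\mathcal R_a')$. Taking expectations,
\[
(1-x_a)\Prob(T>1)\le2x_a\E[T;T\le1].
\]
This is \eqref{eq:levy} with $t=a^{-1/2}$.

(ii) Under \eqref{eq:levy}, the function $\E[\norm{X_0}^2;\norm{X_0}\le t]$
varies slowly. Karamata's theorem \citep{bingham1987} shows that
$\E[T^2;T\le1]$ and $\E[T^{1/2};T>1]$ are both $o(\E[T;T\le1])$. So $d_a\to0$
for $n_a=\lceil1/\E[T;T\le1]\rceil$.

Let $\widetilde P_n$ be $P_n$ with every factor having $T_j>1$ replaced by $I$.
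For a unit vector $v$, the conditioning hypothesis gives $c_1>0$ with
\[
\E\norm{\widetilde P_1v}^2\le1-\E[a(v\trans X_0)^2;T\le1]\le1-c_1/n_a.
\]
By independence, $\E\norm{\widetilde P_{mn_a}}^2\le pe^{-c_1m}$. Take $c=c_1/6$.
Since $x_+\le e^{2x}$, we get
$\E(\log\norm{\widetilde P_{mn_a}}+3cm)_+\le p$. The event
$P_{mn_a}\ne\widetilde P_{mn_a}$ contributes at most
$m\E L_a+3cm^2n_a\Prob(T>1)\to0$ to the expectation in \eqref{eq:window}.
Lemma~\ref{lem:gauss} applies.
\end{proof}

\section{Regularly varying designs}\label{app:rv}
Here $n_a=\lceil1/\Prob(T>1)\rceil$ and $\kappa=\alpha/2\in(0,1)$. Regular
variation and Karamata's theorem give
\begin{equation}\label{eq:rv}
n_a\E[T;T\le\delta]\to\frac{\kappa\,\delta^{1-\kappa}}{1-\kappa},\qquad
n_a\E k(T)\to\kappa\int_0^\infty k(t)\,t^{-1-\kappa}dt,
\end{equation}
for every continuous $k$ with $|k(t)|\le C\min(t,t^r)$ for some $r<\kappa$. We
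also use the classical integral
\begin{equation}\label{eq:mellin}
\kappa\int_0^\infty\log|1-tz|\;t^{-1-\kappa}dt
=\frac{\pi|z|^\kappa\cos\{\kappa(\pi-\varphi)\}}{\sin\pi\kappa},\qquad
z=|z|e^{\ii\varphi},\quad0\le\varphi\le\pi.
\end{equation}
For $z<0$, integration by parts reduces it to the beta integral. Analytic
continuation covers $\varphi>0$, and monotone convergence covers $\varphi=0$.
At $z=1$ the value is $\pi\cot\pi\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $r=\kappa/4$, so that $d_a$ is bounded by \eqref{eq:rv}. Write $N^\delta$
for the length of $\mathcal E_1^\delta$ and
$s_\delta=\sum_{j<n_a}T_j\ind_{\{T_j\le\delta\}}$. For $M>1$,
\[
L_a\le N^1\log M+\sum_{j<n_a}\log^+(T_j/M).
\]
The mean of the last sum tends to $M^{-\kappa}/\kappa$. Hence $(L_a)$ is
uniformly integrable. Also $\sum_{j<n_a}T_j\le s_1+D_0$ has a bounded $r$th
moment.

\emph{Finite windows.} Use a superscript $\delta$ for quantities computed after
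deleting all observations with $T_j\le\delta$. The pair
$(A_l^{(a),\delta},B_l^{(a),\delta})$ is a continuous function of
$\mathcal E_l^\delta$ and of the iid errors attached to its entries. These pairs
therefore converge jointly to an iid sequence. Replacing one factor at a time
gives $\norm{P_j-P_j^\delta}\le e^{L_a}s_\delta$ for $j\le n_a$. Consequently,
\[
\E\bigl[\norm{B_1^{(a)}-B_1^{(a),\delta}}^2\,\big|\,\text{design}\bigr]
\le\sigma^2e^{2L_a}\Bigl(s_\delta+s_\delta^2\sum_{j<n_a}T_j\Bigr).
\]
By \eqref{eq:rv}, both errors vanish in probability when $a\downarrow0$ and then
$\delta\downarrow0$. For any fixed number of windows, the truncated limit laws
are thus Cauchy in the Prokhorov metric as $\delta\downarrow0$. Their limit is
again the law of an iid sequence, and the untruncated pairs converge to it.

We have $\log^+\norm{A_1^{(a)}}\le L_a$. Conditional Jensen's inequality gives
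\[
\E\log^+\norm{B_1^{(a)}}\le
\E L_a+\tfrac12\E\log\Bigl(1+\sigma^2\sum_{j<n_a}T_j\Bigr)=O(1).
\]
By Fatou's lemma, $\log^+\norm{A_1}$ and $\log^+\norm{B_1}$ are integrable. So
$\Gamma$ exists, and the series in \eqref{eq:limit} converges almost surely when
$\Gamma<0$.

\emph{The remote past.} Choose $c>0$ with $\Gamma<-3c$. By uniform
integrability, the expectation in \eqref{eq:window} converges to
$\E(\log\norm{A_1\cdots A_m}+3cm)_+$. This is $o(m)$. Indeed, the integrand
divided by $m$ tends to zero almost surely, and it is dominated by the uniformly
integrable averages of $\log^+\norm{A_l}+3c$. Hence Lemma~\ref{lem:local}
applies.

By \eqref{eq:identity}, the part of $e_0^{(a)}/\sqrt a$ with $j\ge Nn_a$ has
conditional second moment at most
\[
\frac{\sigma^2}2\Bigl(pK_a^2e^{-2cN}+\sum_{j\ge Nn_a}\norm{P_j}^2T_j^2\Bigr).
\]
By \eqref{eq:tail}, this vanishes in probability when $a\downarrow0$ and then
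$N\to\infty$. The part with $j<Nn_a$ converges in law to the $N$th partial sum
of \eqref{eq:limit}. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
(i) For $p=1$, the ergodic theorem gives $\gamma(a)=\E\log|1-T|$. Apply
\eqref{eq:rv} to $k_M(t)=\max(\log|1-t|,-M)$ and let $M\to\infty$. By
\eqref{eq:mellin}, $\limsup n_a\gamma(a)\le\pi\cot\pi\kappa<0$.

Under Assumption~\ref{ass:R}, the sums $V_a=\sum_{j<n_a}k_M(T_j)$ are uniformly
integrable, because $|V_a|\le L_a+MN^\delta+2s_\delta$ for every
$\delta\le1/2$. Along a subsequence, $(A_1^{(a)},V_a)\Rightarrow(A_1,V)$ with
$\log|A_1|\le V$. Thus $\Gamma=\E\log|A_1|\le\lim\E V_a$, which is negative for
large $M$.

(ii) Determinants give $p\gamma(a)\ge\E\log|1-T|$. By the density bound,
replacing $k_M(T)$ by $\log|1-T|$ changes $n_a\E k_M(T)$ by $O(e^{-M})$,
uniformly in small $a$. Hence $n_a\E\log|1-T|\to\pi\cot\pi\kappa>0$.

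(iii) For unit vectors $v,\theta$ with $|v\trans\theta|=\cos\varphi$,
\[
\norm{v-t\theta\theta\trans v}^2=1-2t\cos^2\varphi+t^2\cos^2\varphi=|1-tz|^2,
\qquad z=e^{\ii\varphi}\cos\varphi.
\]
By spherical symmetry, the successive norm ratios of a noiseless trajectory are
iid copies of $|1-Tz|$, with $\varphi$ as in \eqref{eq:J} and independent of
$T$. Therefore $\gamma(a)=\E k(T)$, where $k(t)=\E\log|1-tz|$. We have
$\max(\sin\varphi,1-t)\le|1-tz|\le\max(1,t)$, and $\log\sin\varphi$ is
integrable for $p\ge2$. So $k$ is admissible in \eqref{eq:rv}, and
\eqref{eq:mellin} gives \eqref{eq:spherical}.

The integrand of $J_p$ is almost surely positive for $\kappa\le1/2$, while
$J_p(\alpha)\to-\E\cos^2\varphi=-1/p$ as $\alpha\uparrow2$. Let
$1/2<\kappa<\kappa'<1$ and $\varphi_0=\pi-\pi/(2\kappa)$. The function
$\cos\{\kappa(\pi-\varphi)\}$ is negative for $\varphi<\varphi_0$ and positive
for $\varphi>\varphi_0$. It is also strictly decreasing in $\kappa$. Hence
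\[
J_p(2\kappa')<\E\bigl[(\cos\varphi)^{\kappa'}\cos\{\kappa(\pi-\varphi)\}\bigr]
\le(\cos\varphi_0)^{\kappa'-\kappa}J_p(2\kappa).
\]
So $J_p$ has exactly one zero.

To locate it, take $\kappa=1-x/\sqrt p$ with $x>0$ fixed. The variable
$\sqrt p\,|\theta_1|$ converges to $|G|$ with all moments. Therefore
\[
p^{(1+\kappa)/2}J_p(2\kappa)
=p^{(1+\kappa)/2}\,\E\Bigl[|\theta_1|^\kappa
\sin\Bigl\{\frac{(1-\kappa)\pi}2-\kappa\arcsin|\theta_1|\Bigr\}\Bigr]
\longrightarrow x\sqrt{\pi/2}-1.
\]
The sign changes at $x=\sqrt{2/\pi}$, which gives the stated asymptotics.

Finally, let $\alpha>\alpha_p$. As $r\downarrow0$, the function
$(|1-tz|^r-1)/r$ decreases to $\log|1-tz|$. Monotone convergence and
\eqref{eq:rv} give $r\in(0,\kappa)$ and $c_1>0$ with
$\E|1-Tz|^r\le1-c_1/n_a$ for small $a$. Thus
$\E\norm{P_{mn_a}}^r\le pe^{-c_1m}$. By Fatou's lemma the same bound holds for
$A_1\cdots A_m$, and so $\Gamma<0$.
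\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:start}]
Run the initialized and stationary recursions on the same data. Their difference
at time $n$ is $e_0-e_0^{(a)}=O_P(1)$ multiplied by a matrix with the law of
$P_n$. In all three settings, Lemma~\ref{lem:local} gives
$\norm{P_n}\le K_ae^{-cn/n_a}=o_P(\sqrt a)$.
\end{proof}

\section{Proof of the classification}\label{app:class}
Let $H^1$ be the Hardy space of the upper half-plane. We use the following
standard facts \citep[Chapter II]{garnett2007}. By the theorem of F.~and
M.~Riesz, a finite complex measure on $\R$ that annihilates $e^{\ii kw}$ for all
$k>0$ has a density in $H^1$. The space $H^1$ is closed under multiplication by
bounded analytic functions, and each of its elements has integral zero over
$\R$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Pi$ be a probability law on $\R$. Let $g^*$ be analytic in the upper
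half-plane and continuous on its closure, with $|g^*(z)|\le C(1+|z|)$. Put
$g=\overline{g^*}$ on $\R$. Suppose $\int hg\,d\Pi=0$ for every
$h(w)=\int e^{\ii kw}\psi(k)\,dk$ with $\psi\in C_c^\infty(0,\infty)$. Then
$|g|^2\Pi$ is a constant multiple of Lebesgue measure.
\end{lemma}
\begin{proof}
By density, the hypothesis extends to every Schwartz function $\psi$ supported
in a half-line $[k,\infty)$ with $k>0$. Fix $h_0$ as in the hypothesis with
$h_0(0)=1$. Since $(w+\ii)^{-1}=-\ii\int_0^\infty e^{\ii k(w+\ii)}dk$, we may
take $h(w)=e^{\ii kw}h_0(\eta w)/(w+\ii)$ for any $k,\eta>0$. Let
$\eta\downarrow0$. The finite measure $g\Pi/(w+\ii)$ then annihilates
$e^{\ii kw}$ for all $k>0$, so it has a density in $H^1$.

Multiply this density by the bounded analytic function $g^*(z)/(z+\ii)$. We find
that $|g|^2\Pi$ has a real density $M$ with $M(w)/(w+\ii)^2\in H^1$. Put
$\zeta=(w-\ii)/(w+\ii)$, so that $(w+\ii)^{-2}=\zeta/(1+w^2)$. Integrating
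against the bounded analytic functions $\zeta^{n-1}$ gives
\[
\int_\R M(w)\,\zeta^n\,\frac{dw}{1+w^2}=0\qquad(n\ge1).
\]
As $M$ is real, the same holds for $n\le-1$. The map $w\mapsto\zeta$ carries
$dw/(1+w^2)$ to a multiple of arc length on the unit circle. All nonzero Fourier
coefficients of $M$ on the circle vanish, so $M$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (i). By Lemma~\ref{lem:invariant}, $W_a$ converges in law to some $\Pi$.
In one dimension \eqref{eq:Rrec} reads
$\mathcal R_a=(1-T)^2\mathcal R_a'+T^2$. Hence
\begin{equation}\label{eq:fixed}
W_a\stackrel d=W_a+T(G-W_a),
\end{equation}
with $W_a,T,G$ independent on the right.

\emph{Step 1: limiting dynamics.} Define probability measures on the compact
interval $[0,\infty]$ by
\[
\lambda_a(dt)=\frac{\min(1,t)\,\Prob(T\in dt)}{\E\min(1,T)}.
\]
Let $\lambda$ be any limit point, attained along $a_n\downarrow0$. Put
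$b=\lambda(\{0\})$ and $\nu(dt)=\lambda(dt)/\min(1,t)$ on $(0,\infty)$.

For a Schwartz function $f$, let $k_f(t,w)=\E f(w+t(G-w))-f(w)$. With
$w_t=w+t(G-w)$ we have $G-w=(G-w_t)/(1-t)$. Differentiating in $t$ for $t\le1/2$
therefore gives
\begin{equation}\label{eq:kbound}
|k_f(t,w)|\le C\min(1,t)\sup_x\{|f(x)|+(1+|x|)|f'(x)|\}.
\end{equation}
Fix $s>0$. The function $k_f(st,w)/\min(1,t)$ extends to a bounded continuous
function on $[0,\infty]\times\R$. It equals $-swf'(w)$ at $t=0$ and $-f(w)$ at
$t=\infty$. Apply \eqref{eq:fixed} at the step $sa_n$, and use
$\lambda_{a_n}\otimes\Law(W_{sa_n})\Rightarrow\lambda\otimes\Pi$. This gives
\begin{equation}\label{eq:generator}
\int\Bigl\{-sb\,wf'(w)+\int k_f(st,w)\,\nu(dt)\Bigr\}\Pi(dw)
=\lambda(\{\infty\})\int f\,d\Pi.
\end{equation}
Replace $f$ by $f(\cdot/N)$, where $f(0)=1$, and let $N\to\infty$. The left side
vanishes by \eqref{eq:kbound} and dominated convergence. So
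$\lambda(\{\infty\})=0$.

\emph{Step 2: separating the frequencies.} For $u>0$, define
\[
g_u(w)=-\ii ubw+\int\bigl(e^{-\ii utw-u^2t^2/2}-1\bigr)\nu(dt).
\]
It is continuous in $u$ and is $O(1+|w|)$, locally uniformly in $u$. For
$f(w)=\int e^{\ii kw}\phi(k)\,dk$ with $\phi\in C_c^\infty(0,\infty)$,
equation~\eqref{eq:generator} becomes
\[
\int\Bigl\{\int\phi(k)e^{\ii kw}g_{sk}(w)\,dk\Bigr\}\Pi(dw)=0.
\]
Choose $\phi(k)=k\psi(k)\chi(sk)$ with $\psi,\chi\in C_c^\infty(0,\infty)$, and
integrate over $s$. Only a compact range of $s$ contributes. By
\eqref{eq:kbound}, the expression in braces is bounded uniformly in $(s,w)$, so
Fubini's theorem applies. The substitution $u=sk$ gives
\[
\int\chi(u)\int h(w)g_u(w)\,\Pi(dw)\,du=0,\qquad
h(w)=\int e^{\ii kw}\psi(k)\,dk.
\]
Since $\chi$ is arbitrary, $\int hg_u\,d\Pi=0$ for every $u>0$.

The conjugate of $g_u$ is the boundary value of
\[
g_u^*(z)=\ii ubz+\int\bigl(e^{\ii utz-u^2t^2/2}-1\bigr)\nu(dt),
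\qquad\operatorname{Im}z\ge0.
\]
This function meets the conditions of Lemma~\ref{lem:rigid}. Hence, for
constants $C(u)\ge0$,
\begin{equation}\label{eq:const}
|g_u(w)|^2\,\Pi(dw)=C(u)\,dw\qquad(u>0).
\end{equation}

\emph{Step 3: the case $\nu=0$.} Then $b=1$, and \eqref{eq:const} reads
$w^2\Pi(dw)=C(1)\,dw$. Since $w^{-2}$ is not integrable at zero, $C(1)=0$ and
$\Pi=\delta_0$.

\emph{Step 4: the case $\nu\ne0$.} On the closed upper half-plane,
\[
\operatorname{Re}g_u^*(z)\le-\int(1-e^{-u^2t^2/2})\,\nu(dt)<0.
\]
Thus $C(u)>0$, and $\Pi$ has the density $C(u)|g_u|^{-2}$ for every $u$. Using
principal logarithms, put $\Psi=\log(-g_u^*)-\log(-g_1^*)$. Its real part is
constant on $\R$, and its imaginary part is bounded by $\pi$. Schwarz reflection
extends $\Psi$ to an entire function with bounded imaginary part, which must be
constant. Therefore $g_u^*=q(u)g_1^*$ for some $q(u)\ne0$.

Compare the Fourier transforms of the two sides, as tempered distributions in
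$w$, away from frequency zero. The Gaussian factors cancel. We find that the
image of $\nu$ under $t\mapsto ut$ equals $q(u)\nu$. So $q(u)>0$, and the tail
$\bar\nu(x)=\nu((x,\infty))$ satisfies $\bar\nu(x/u)=q(u)\bar\nu(x)$ for all
$x,u>0$. A nonzero monotone solution is a power, $\bar\nu(x)=Cx^{-\kappa}$, with
$q(u)=u^\kappa$. Finiteness of $\int\min(1,t)\nu(dt)$ gives $0<\kappa<1$. The
linear terms of $g_u^*=u^\kappa g_1^*$ now give $ub=u^\kappa b$, so $b=0$.

For real $x$, the integral $\int_0^\infty(e^{\ii tx}-1)t^{-1-\kappa}dt$ is a
fixed multiple of $|x|^\kappa e^{-\ii\pi\kappa\operatorname{sign}(x)/2}$. Take
$x=G-w$ and average over $G$. With $\alpha=2\kappa$, this shows that $g_1(w)$ is
a multiple of
\[
e^{\ii\pi\kappa/2}m_\alpha(w)+e^{-\ii\pi\kappa/2}m_\alpha(-w).
\]
So the density of $\Pi$ has the form \eqref{eq:density}. It is asymptotic to a
multiple of $|w|^{-\alpha}$. Hence $\alpha>1$, and $\alpha$ is determined by
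$\Pi$.

\emph{Step 5: conclusion.} If $\Pi=\delta_0$, Theorem~\ref{thm:iid}(i) gives
\eqref{eq:levy}. Otherwise every limit point $\lambda$ falls under Step 4, with
the same $\kappa$. Then $\lambda_a$ converges as $a\downarrow0$, and
$\Prob(T>x)/\Prob(T>1)\to x^{-\kappa}$ for all $x>0$. The design therefore has
tail index $\alpha\in(1,2)$. This proves (ii) and identifies the limit.

Conversely, assume (ii). Under \eqref{eq:levy}, apply Theorem~\ref{thm:iid}(ii).
Under tail index $\alpha\in(1,2)$, replace $X_i$ by $|X_i|$. This changes
neither $\gamma(a)$ nor, by symmetry of the errors, $\mu_a$.
Assumption~\ref{ass:R} then holds, and Theorems~\ref{thm:limit}
and~\ref{thm:critical}(i) give stability and (i).
\end{proof}

\section{Proof for the planar example}\label{app:planar}
Constants in this appendix depend only on $\kappa=\alpha/2$. Put
$h(x)=\E\log|1-x\rho_0^2|$.

\begin{lemma}[Two-sided logarithmic drift]\label{lem:drift}
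For all real $x$ and all $d\ge0$,
\[
h(d+x)+h(d-x)\ge c\min(1,|x|^\kappa)-Cd^\kappa.
\]
\end{lemma}
\begin{proof}
The variable $U=\rho_0^{-2}$ has distribution function $u^\kappa$ on $[0,1]$. It
therefore falls in any interval of length $l$ with probability at most
$l^\kappa$. For every $x$,
\[
\E\log\Bigl(1+\frac d{|U-x|}\Bigr)
\le(2d)^\kappa\int_0^\infty(e^s-1)^{-\kappa}ds=Cd^\kappa.
\]
Since $h(x)=\E\log|U-x|-\E\log U$, it follows that
$|h(x+d)-h(x)|\le Cd^\kappa$. It remains to treat $d=0$. We have
\[
h(x)+h(-x)=\E\log|1-x^2\rho_0^4|
=|x|^\kappa\,\frac\kappa2\int_{x^2}^\infty\log|1-t|\;t^{-1-\kappa/2}dt.
\]
If $x^2\le2$, the integrand is nonpositive on the omitted interval $(0,x^2)$. So
\eqref{eq:mellin} gives the lower bound $|x|^\kappa\pi\cot(\pi\kappa/2)$, whose
constant is positive because $\kappa<1$. For $x^2\ge2$, the expectation
increases with $|x|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
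If $\epsilon=1$, the two possible directions are orthogonal. The recursion
splits into two scalar recursions, and Theorem~\ref{thm:critical}(i) applies to
each.

For any $\epsilon$ and $a>2$, determinants give $2\gamma(a)\ge\log(a-1)>0$. Now
let $a\le2$ and $\epsilon\le1/(5N)$, where $N\ge2$ is chosen below. Run the
noiseless recursion from $v=(0,1)\trans$. Put $y=v_1/(\epsilon v_2)$ and
$\tau=a\rho^2$. One update gives
\begin{equation}\label{eq:update}
\frac{v_2'}{v_2}=1-\tau\epsilon^2(1+Sy),\qquad
y'=\frac{y-\tau(y+S)}{1-\tau\epsilon^2(1+Sy)}.
\end{equation}
The interval bound for $U$ shows that the negative part of $\log|1-x\rho^2|$ has
mean bounded uniformly in $x$. So $v_2\ne0$ almost surely, and $\log|v_2|$ is
integrable at every time. By Lemma~\ref{lem:drift} and $a\epsilon^2N\le1$,
\begin{equation}\label{eq:drift}
\E\bigl[\log|v_2'/v_2|\,\big|\,y\bigr]
\ge(a\epsilon^2)^\kappa\{c\min(|y|,N)^\kappa-C\}.
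\end{equation}

We next show that $|y|$ is large often enough. For $1\le x\le N$, let
$f_x(y)=(1-x/|y|)_+$.

Suppose $|y|\le x$, so that $f_x(y)=0$. The event
$\{Sy\ge0,\ 6x\le\tau\le12x\}$ has probability at least
$ca^\kappa x^{-\kappa}$. On it, the numerator of $y'$ has modulus at least $6x$.
The denominator lies in $(0,1]$, since
$\tau\epsilon^2(1+|y|)\le24N^2\epsilon^2<1$. Hence $f_x(y')\ge5/6$ on this event.

Suppose instead that $|y|>x$. For $\tau\le1/4$, equation~\eqref{eq:update} gives
\[
\frac x{|y'|}\le\frac{x/|y|+2\tau\epsilon^2x}{1-2\tau}\le\frac x{|y|}+C\tau.
\]
So $f_x(y')-f_x(y)\ge-C\min(1,\tau)$ for all $\tau$. Also
$\E\min(1,\tau)\le a^\kappa/(1-\kappa)$.

Let $q_n(x)=n^{-1}\sum_{i<n}\Prob(|y_i|>x)$. Summing the expected increments of
$f_x\in[0,1]$ yields
\[
1/n\ge a^\kappa\bigl\{cx^{-\kappa}(1-q_n(x))-Cq_n(x)\bigr\}.
\]
Thus $\liminf_nq_n(x)\ge cx^{-\kappa}$, uniformly in $a$ and $\epsilon$. By
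Fatou's lemma,
\[
\liminf_n\frac1n\sum_{i<n}\E\min(|y_i|,N)^\kappa
\ge\int_1^N\kappa x^{\kappa-1}\,cx^{-\kappa}dx=c\kappa\log N.
\]
The norm of the update product is at least $|v_2|$. Summing \eqref{eq:drift}
therefore gives
\[
\gamma(a)\ge(a\epsilon^2)^\kappa(c\log N-C).
\]
Choose $N$ with $c\log N>C$, and set $\epsilon_0=1/(5N)$.
\end{proof}

\end{document}
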